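# Many coexisting stable cycles in a two-person game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Rock-Scissors-Paper game with two players under replicator dynamics, when the payoffs $\epsilon_x,\epsilon_y$ for a tie have negative sum. In this regime the tie-free cycle of the heteroclinic network is strongly attracting, and play has been thought to avoid ties. We show that the number of periodic sequences of play that contain ties and attract open sets of initial conditions is unbounded. For almost every $\epsilon\in(-1,1)$, it is at least $\delta^{-1/6+o(1)}$ at distance $\delta\to0$ from the zero-sum game $(\epsilon,-\epsilon)$. A power law with some positive exponent holds for every rational $\epsilon$, and so near the ordinary game $\epsilon=0$. The proof constructs elliptic periodic orbits of a piecewise affine area-preserving map and counts those that a small penalty on ties turns into attractors.

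**JEL classification:** C72, C73, D83

**Keywords:** learning process, heteroclinic network, switching, multistability

## 1 Introduction

When learning does not lead to equilibrium, one would like a short list of the patterns of play that can be observed instead. The Rock-Scissors-Paper (RSP) game with two players is a natural test case. Its replicator dynamics, explored numerically by Sato *et al.* [15], depend on the payoffs $\epsilon_x,\epsilon_y\in(-1,1)$ that the players receive for a tie.

Aguiar and Castro [1] described the heteroclinic network of this game and three cycles in it. They found that for $\epsilon_x+\epsilon_y<0$ only the tie-free cycle $C_0$ is stable among these, and concluded that the players avoid ties. Olszowiec [10] corrected their transition maps and showed that some paths on the network are never followed. He also strengthened the stability of $C_0$ to essential asymptotic stability. Garrido-da-Silva and Castro [7] determined the stability of all five elementary cycles, of which at most three are stable for some payoffs. They conjectured that a player who mixes different kinds of reply, against an opponent who always makes the best reply, produces no further stable behaviour.

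We show that the stability theorem of [1] cannot be extended to a bounded list of cycles, even when ties are penalised. Let $N(\epsilon_x,\epsilon_y)$ be the number of periodic sequences of play that attract an open set of initial conditions. Let $(\epsilon_x,\epsilon_y)$ approach a zero-sum game $(\epsilon,-\epsilon)$ from the side $\epsilon_x+\epsilon_y<0$, and put $\delta=|\epsilon_x-\epsilon|+|\epsilon_y+\epsilon|$. We prove that $N\to\infty$ for all but countably many $\epsilon$, and that for almost every $\epsilon$

$$N(\epsilon_x,\epsilon_y)\ \ge\ \delta^{-1/6+o(1)} .$$

For each rational $\epsilon$, including $0$, we obtain a power law with some positive exponent. The trajectories that follow these sequences accumulate on the whole network. Both players mix their replies along them, so the conjecture of [7] is false if extended to two mixing players. We do not decide it as worded.

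Long stable sequences have been found near other networks by Postlethwaite and Rucklidge [14] and Podvigina [13]. Chawanya [5] described infinitely many attractors in a single-population replicator equation. For fictitious play in $3\times3$ games, van Strien and Sparrow [16] obtained chaos and infinitely many periodic orbits, and Ostrovski and van Strien [11] studied elliptic islands in zero-sum examples, largely numerically. That weak dissipation turns many islands into many sinks is a familiar observation; see Feudel *et al.* [6]. We know of no earlier proof that the number of stable cycles in the RSP game is unbounded.

Section 2 fixes notation. In section 3 we reduce play near the network to a recurrence, which for zero-sum games is a rotation with kicks. Section 4 constructs and counts elliptic periodic orbits of that map. In section 5 we return to the game and prove theorem 5.2 and corollary 5.3. Section 6 concludes.

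## 2 Preliminary results and notation

**The game** Actions are numbered modulo 3, and $i$ beats $i+1$. The entry $A_{ij}$ equals $1$, $-1$ or $\epsilon_x$ according as $j=i+1$, $i-1$ or $i$. The matrix $B$ is the same with $\epsilon_y$. Up to additive constants these are the matrices of [1]. The mixed strategies of the players $X$ and $Y$ satisfy

$$\dot x_i=x_i[(Ay)_i-x^TAy],\qquad \dot y_j=y_j[(Bx)_j-y^TBx].$$

In the interior we use the *scores* $u_i=\log x_i$ and $v_j=\log y_j$, each vector being taken modulo constants. Then

$$\dot u=Ay,\qquad \dot v=Bx. \tag{1}$$

The *lead* of one action over another is the difference of their scores.

**Heteroclinic network** The nine vertices and eighteen edges of the state space form a heteroclinic network $\Sigma$. Let $\Gamma$ be the group generated by adding 1 to both actions. The quotient $\Sigma_\Gamma$ has three nodes: $\xi_0$ ($X$ loses), $\xi_1$ ($X$ wins) and $\xi_2$ (a tie). They are connected in all six ways, and $C_0$ is the cycle $\xi_0\to\xi_1\to\xi_0$. See [1, section 3].

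**Stable paths** A closed path on $\Sigma_\Gamma$, repeated indefinitely, lifts to a periodic path on $\Sigma$. We call it *stable* if, for every neighbourhood $U$ of the lift, there is a non-empty open set of interior initial conditions with the following properties. Their trajectories stay in $U$, they converge to the lift, and their most probable pair of actions runs through the lifted path for all positive time. This implies fragmentary asymptotic stability in the sense of [12].

We write $N(\epsilon_x,\epsilon_y)$ for the number of stable closed paths. Paths are counted up to cyclic shift, and repetitions of shorter paths are excluded.

**Number theory** Besides elementary facts on continued fractions and primes, we use two results.

* *Van der Corput's inequality* [9, theorem 2.2]. If $g$ is real and $|g''|\asymp\Theta$ on $[1,\ell]$, then $\sum_{n=1}^{\ell}e^{2\pi\mathrm i g(n)}=O(\ell\Theta^{1/2}+\Theta^{-1/2})$.
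* *Linear forms in logarithms* [2]. If $e^{2\pi\mathrm i\alpha}$ is algebraic and $\alpha$ is irrational, there are $c>0$ and $\chi\ge1$ such that

$$|q\alpha-p|\ge c\,q^{-\chi}\quad\text{for all integers } p \text{ and } q\ge1. \tag{2}$$

We write $z_\pm=\max(\pm z,0)$, and $\{z\}$ for the fractional part of $z$.

## 3 A recurrence for play in the Rock-Scissors-Paper game

Replace $x$ and $y$ in (1) by the pure actions of highest score. We call the result the *piecewise linear flow*. It is continuous-time fictitious play, written in scores.

Along $C_0$ the players take turns, the loser moving from an action $i$ to $i+1$. Number these switches by $k$, and let $e_k$ be the tie payoff of the player who moves: $\epsilon_x$ for even $k$ and $\epsilon_y$ for odd $k$. Let $T_k$ be the time at which the old and new actions have equal score. Let $z_k$ be their lead over the third action at that time, and put $t_k=T_{k+1}-T_k$.

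If $z_k>0$, the move is direct. If $z_k<0$, the player passes through the third action, which is the one the opponent is using, so that a tie occurs. The signs of the $z_k$ therefore encode a path on $\Sigma_\Gamma$. Put

$$\tau_k=\frac{2(z_k)_-}{1-e_k^2},\qquad \Pi_\pm=\frac{3-\epsilon_x\epsilon_y\pm3(\epsilon_x+\epsilon_y)}2 ,$$

and consider the recurrence

$$2t_{k+1}=z_k+(1-e_k)t_k+\Pi_+\tau_{k+1},\qquad z_{k+2}=2t_k-(1+e_k)t_{k+1}-\Pi_-\tau_{k+1}. \tag{3}$$

A solution is *admissible* on a range of indices if $z_k\neq0$ and $t_k>\tau_k+\tau_{k+1}$ there.

**Lemma 3.1.** *An admissible solution describes a trajectory of the piecewise linear flow, whose changes of action are transversal and occur one at a time.*

*Proof.* Prescribe that at switch $k$ the third action is played during the interval

$$I_k=[T_k-\tfrac12(1-e_k)\tau_k,\ T_k+\tfrac12(1+e_k)\tau_k].$$

These intervals are disjoint. We check that the prescribed actions are those of highest score.

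Suppose that a player moves to $i$ at switch $k$, and write $e=e_k$, $e'=e_{k+1}$. The leads of $i$ over $i+1$ and $i-1$ equal $(z_k,0)$ at time $T_k$. Their velocity is $(1-e,2)$ before $I_{k+1}$, is $(1+e,e-1)$ during $I_{k+1}$, and is $(-2,-1-e)$ afterwards. Since

$$(1+e,\,e-1)-\tfrac{1-e'}2(1-e,\,2)+\tfrac{1+e'}2(2,\,1+e)=(\Pi_+,-\Pi_-),$$

equations (3) say exactly that the leads equal $(0,z_{k+2})$ at time $T_{k+2}$.

Both leads increase before $I_{k+1}$, are affine on it, and decrease after it. They are therefore positive between $I_k$ and $I_{k+2}$. If $z_k<0$, the first lead is negative from $T_k$ until the end of $I_k$. If $z_{k+2}<0$, the second is negative from the start of $I_{k+2}$ until $T_{k+2}$. This is the prescribed play. $\square$

Write $V_k=(z_k,t_k,z_{k+1})$. Once the sign of $z_{k+1}$ is fixed, the map $V_k\mapsto V_{k+1}$ is linear, with determinant $\frac14(3+e_k^2)+\frac14(1-e_k^2)=1$. The quantity $D_k=z_k+z_{k+1}+(3-e_k)t_k$ satisfies

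$$D_{k+1}-D_k=-(\epsilon_x+\epsilon_y)(t_{k+1}-3\tau_{k+1}). \tag{4}$$

### 3.1 A criterion for stability

The next result is a form of the known link between fictitious play and replicator dynamics; see Gaunersdorfer and Hofbauer [8] and, for general games, Biggar and Papadimitriou [3].

**Proposition 3.2.** *Suppose that an admissible solution satisfies $V_{k+2q}=\Lambda V_k$ for all $k$, with $\Lambda>1$, and that some $z_k$ is positive. Let $\mathcal M$ be the product of the $2q$ linear maps along one period. If its other two eigenvalues have modulus less than $\Lambda$, then the closed path encoded by the signs of the $z_k$ is stable.*

*Proof.* Choose $k$ with $z_{k+1}>0$. At time $T_{k+1}$ the players' leads are $(z_{k+1},0)$ and $(z_k+(1-e_k)t_k,\,2t_k)$. So $V_k$ is a system of linear coordinates on a cross-section. After three periods the actions return to their initial values. By lemma 3.1, the return map of the piecewise linear flow is $\mathcal M^3$ on a narrow cone around the given eigenvector.

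Take $V$ in this cone with $|V|=R$ large. In a tube of radius $cR$ about its piecewise linear trajectory, the leads of the current actions are all at least $c'R$, apart from the one that is changing sign near a change of action. At such a change the opponent's strategy in (1) is pure up to $O(e^{-c'R})$. Hence the exceptional lead is monotone, with speed bounded below, for both flows.

It follows that this lead spends time $O(\sqrt R)$ in $[-\sqrt R,\sqrt R]$. At all other times the two vector fields differ by $O(e^{-\sqrt R})$. By induction over the finitely many changes of action, the trajectory of (1) stays in the tube, makes the same changes, and returns at $\mathcal M^3V+O(\sqrt R)$. Throughout, it is within $O(e^{-c'R})$ of the corresponding edges of $\Sigma$.

Since $\Lambda$ is dominant, we may choose the cone so that $\mathcal M^3$ maps it strictly into itself and expands the component along the eigenvector by $\Lambda^3$. The distant part of the cone is then invariant under the true return map, and its orbits tend to infinity. A flow box over it is the required open set. $\square$

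### 3.2 Zero-sum games

Let $(\epsilon_x,\epsilon_y)=(\epsilon,-\epsilon)$. By (4), $D_k=D$ is constant. Put

$$b_k=2(3+e_k),\qquad \gamma=\frac{(9-\epsilon^2)(3+\epsilon^2)}{1-\epsilon^2},\qquad d=\frac{3+\epsilon^2}{15+\epsilon^2}\,D .$$

Eliminating $t_{k+1}$ from (3) gives

$$(3+\epsilon^2)t_k=(1+e_k)z_k+2z_{k+2}+(3+e_k)\Pi_+\tau_{k+1}. \tag{5}$$

Substituting this in $D$, we find that $\hat z_k=d-z_k$ satisfies

$$b_{k-1}\hat z_{k-1}+(3+\epsilon^2)\hat z_k+b_k\hat z_{k+1}=\gamma(\hat z_k-d)_+ . \tag{6}$$

The numbers $b_0$, $b_1$ and $3+\epsilon^2$ are the sides of a non-degenerate triangle. So there are angles $\theta_k$, of period two in $k$ and with $\sin\theta_k<0$, such that

$$b_{k-1}e^{-\mathrm i\theta_{k-1}}+(3+\epsilon^2)+b_ke^{\mathrm i\theta_k}=0 .$$

The constant $\kappa=-\gamma/(b_k\sin\theta_k)$ is positive and independent of $k$. Writing $\theta_0+\theta_1=2\pi\alpha$, the law of cosines gives

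$$\cos2\pi\alpha=-\frac{7+\epsilon^2}{8}. \tag{7}$$

Define $\zeta_k\in\mathbb C$ by $\operatorname{Re}\zeta_k=\hat z_k$ and $\operatorname{Re}(e^{-\mathrm i\theta_{k-1}}\zeta_k)=\hat z_{k-1}$. Then $(d,\zeta_{k+1})$ are linear coordinates for $V_k$. For $d=1$, equation (6) becomes

$$\zeta_{k+1}=e^{\mathrm i\theta_k}K(\zeta_k),\qquad K(\zeta)=\zeta+\mathrm i\kappa(\operatorname{Re}\zeta-1)_+ .$$

We call $K$ a *kick*, and say that it is *active* when $\operatorname{Re}\zeta>1$. Active kicks are ties. With $\mathcal R_\theta$ denoting rotation, one round of play is the area-preserving map

$$f=\mathcal R_{\theta_0/2}\circ K\circ \mathcal R_{\theta_1}\circ K\circ \mathcal R_{\theta_0/2}.$$

It has one kick for each player, and complex conjugation conjugates it to $f^{-1}$. On the unit disc, which is the island of trajectories following $C_0$, it is the rotation by $2\pi\alpha$.

## 4 Dynamics near the boundary of the island

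Throughout this section $\alpha$ is irrational.

### 4.1 Set-up for the dynamics

Let $P'/Q'$ and $P/Q$ be consecutive convergents of $\alpha$, with $Q>Q'$ large. If $P'/Q'>\alpha$, take $(p_0,q_0)=(P+2P',Q+2Q')$. Otherwise take $(p_0,q_0)=(2P-P',2Q-Q')$. Since $1/(2Q)<|Q'\alpha-P'|<1/Q$ and $|Q\alpha-P|<|Q'\alpha-P'|$, we get coprime integers with

$$Q<q_0<3Q,\qquad \frac1{2q_0}<p_0-q_0\alpha<\frac6{q_0}.$$

Choose $p_1$ and $1\le q_1<q_0$ with $p_1q_0-p_0q_1=1$. Then $0<p_1-q_1\alpha<7/q_0$.

Fix $0<\sigma<1/10$ and set

$$M=q_0^{1/3},\quad \mu=M^{-2},\quad \eta=M^{-\sigma},\quad \ell=\lfloor(\eta^3M)^{1/2}\rfloor,\quad L=\ell^2,\quad w=\eta/L .$$

Thus $L=o(M)$, $1/M=o(w)$, $wM=o(L)$ and $\eta\ell\to\infty$. All estimates are uniform as $M\to\infty$, with constants depending only on $\epsilon$ and $\sigma$.

We use the coordinates

$$\zeta=(1+\mu^2h)e^{\mathrm i\mu\varphi}.$$

Here $\varphi\in\mathbb R$, and $h$ ranges over a fixed, sufficiently large compact interval of $(0,\infty)$. We lift $f$ to this strip, and denote by $\mathcal T$ the translation of $\varphi$ by $2\pi/\mu$. Bounds on derivatives hold wherever the maps are smooth. As the maps are continuous and piecewise smooth, they also bound difference quotients.

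A kick is active when $|\varphi|<\rho(h)$ modulo $2\pi/\mu$, where $\rho(h)=\sqrt{2h}+O(\mu^2)$ in $C^1$. On that region, expanding $\log(K(\zeta)/\zeta)$ gives

$$\begin{aligned}K(\varphi,h)&=(\varphi,h)+\kappa\mu\,(h-\varphi^2/2)(1,\varphi)+O(\mu^2),\\ DK&=I+\kappa\mu\begin{pmatrix}-\varphi&1\\ h-\frac32\varphi^2&\varphi\end{pmatrix}+O(\mu^2).\end{aligned} \tag{8}$$

For $i=0,1$ define

$$G_i=\mathcal T^{-p_i}f^{q_i},\qquad \omega(h)=\frac{2\kappa}{3\pi}\mu^2(2h)^{3/2},\qquad \Omega_i(h)=q_i\omega(h)-\frac{2\pi}{\mu}(p_i-q_i\alpha).$$

The maps $G_0$ and $G_1$ commute, and $\varphi\mapsto-\varphi$ conjugates each to its inverse. The functions $\Omega_i$ and their first two derivatives are $O(1/M)$.

**Lemma 4.1.** *The following estimates hold in value and in derivative.*

*(a) During the first $q_0$ iterates of $f$, the position of a point, including its position at any kick, differs by $O(1/M)$ from that given by the rotations alone.*

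*(b) $G_i(\varphi,h)=(\varphi+\Omega_i(h),h)+O(M^{-2})$.*

*Proof.* Consider one of the two kicks during $q_i$ iterates. With rotations alone, its positions lie within $O(1/M)$ of the points of a lattice on the circle, one for each point. The spacing of the lattice is $2\pi/(q_i\mu)\ge2\pi/M$.

While the accumulated displacement is below 1, only $O(M)$ kicks can be active. Each contributes $O(\mu)$ in value and in derivative. The total is $O(1/M)$, which proves (a).

For (b), the product of the $O(M)$ matrices in (8) equals $I$, plus the sum of their terms of order $\mu$, plus $O(M^2\mu^2)=O(\mu)$. In the sum, replace the actual positions by the lattice points and by the initial value of $h$. By (a), this changes each of $O(M)$ terms by $O(\mu/M)$, and adds or removes $O(1)$ terms. Next replace the lattice sum by $q_i\mu/(2\pi)$ times the integral over $|\varphi|<\sqrt{2h}$. Each replacement costs $O(\mu)$. The same argument applies to the values.

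On this interval the integrals of $\varphi$, $h-\frac32\varphi^2$ and $\varphi(h-\varphi^2/2)$ vanish. Those of $1$ and $h-\varphi^2/2$ are $2\sqrt{2h}$ and $\frac23(2h)^{3/2}$. Adding the contributions of the two kicks gives (b). $\square$

### 4.2 Periodic orbits

Choose a primitive integer vector $a=(a_0,a_1)\in[\ell,2\ell]^2$ and a prime $r\in[\eta\ell,2\eta\ell]$. The integer solutions of $a_0m_1-a_1m_0=r$ form an arithmetic progression with difference $a$. Select $\ell$ consecutive solutions $m=(m_0,m_1)$ with $L\le m_0\le4L$, and call them the *progression* of $(a,r)$. They satisfy

$$0<\frac{m_1}{m_0}-\frac{a_1}{a_0}\le2w. \tag{9}$$

For such $m$ put

$$p=m_0p_0+m_1p_1,\qquad q=m_0q_0+m_1q_1\asymp LM^3,\qquad F=G_0^{m_0}G_1^{m_1}=\mathcal T^{-p}f^q .$$

Multiplying $O(L)$ of the matrices in lemma 4.1, we see that $h$ changes by $o(1)$ during $q$ iterates. We also see that the derivative over any part of these iterates is $I+o(1)$, and that

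$$DF=\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}+O(L/M^2),\qquad \lambda=q\omega'(h)\asymp L/M. \tag{10}$$

Let $h_*$ solve $a_0\Omega_0+a_1\Omega_1=0$. It lies in a fixed compact subset of $(0,\infty)$, because

$$\frac1{2q_0^2}<\frac{a_0p_0+a_1p_1}{a_0q_0+a_1q_1}-\alpha<\frac8{q_0^2}.$$

On any box of size $O(w)$ about $(0,h_*)$ we have

$$G_i^{\pm1}(\varphi,h)=(\varphi\pm\hat\Omega_i(h),h)+O(wM^{-2}),\qquad \hat\Omega_i=\Omega_i+c_i, \tag{11}$$

where the constants $c_i=O(M^{-2})$ depend only on $a$.

Indeed, the error in lemma 4.1(b) is constant on the box up to $O(wM^{-2})$, so we need only bound its second component at one point. If $G_i(0,h_*)=(\varphi',h')$, reversibility gives $G_i(-\varphi',h')=(0,h_*)$. That component thus takes opposite values at two points a distance $O(1/M)$ apart, and so it is $O(M^{-3})$ there. The estimate for $G_i^{-1}$ follows by reversibility.

Let $h_m$ solve $m_0\hat\Omega_0+m_1\hat\Omega_1=0$. By (9), $h_m=h_*+O(w)$. Define $s$ by

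$$\hat\Omega_0(h_m)=m_1s,\qquad \hat\Omega_1(h_m)=-m_0s .$$

The function $q_1\hat\Omega_0-q_0\hat\Omega_1$ is a constant $c_*=2\pi M^2+O(M)$ that depends only on $a$. Hence

$$s=c_*/q\asymp1/(LM),\qquad w/M=o(s).$$

**Proposition 4.2.** *If $m$ is primitive, there are points $P_j$, $j\in\mathbb Z$, with $fP_j=P_{j+p}$ and $\mathcal TP_j=P_{j+q}$, such that:*

*(a) $P_j=(js,h_m)+o(s)$ whenever $js=O(w)$;*

*(b) $P_{j+1}-P_j=(s,0)+o(s)$ for all $j$, and the same holds for the positions of these points at either kick.*

*Proof.* Consider $G_0^{n_0}G_1^{n_1}$, where $n_0,n_1=O(L)$ and $(n_0m_1-n_1m_0)s=O(w)$. Each factor has a nominal shift $\pm m_1s$ or $\pm m_0s$, of size $O(1/M)$. We can order the factors so that all partial sums of these shifts are $O(w)$.

Start at $(0,h)$ with $|h-h_m|\le Cw/M$ and apply (11) inductively. The orbit stays in a box of size $O(w)$, and $h$ changes by $O(LwM^{-2})$. Since $\hat\Omega_i'=O(1/M)$ and $L=o(M)$, we obtain

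$$G_0^{n_0}G_1^{n_1}(0,h)=\big(n_0\hat\Omega_0(h)+n_1\hat\Omega_1(h),\,h\big)+O(LwM^{-2}). \tag{12}$$

For large $M$, the implied constant does not depend on $C$.

Take $(n_0,n_1)=m$. The main term of the first coordinate vanishes at $h_m$ and has derivative of order $L/M$. For a large fixed $C$, the intermediate value theorem therefore gives $h=h_m+O(w/M)$ with $F(0,h)=(0,h')$. By reversibility $F(0,h')=(0,h)$. By (10), the first coordinate of $F(0,\cdot)$ is strictly increasing, so $h'=h$.

Set $P_0=(0,h)$, and $P_j=G_0^{n_0}G_1^{n_1}P_0$ for $j=n_0m_1-n_1m_0$. This is well defined, because $m$ is primitive and $FP_0=P_0$. Expressing $f$ and $\mathcal T$ in terms of $G_0$ and $G_1$ gives the stated shifts of the index.

If $js=O(w)$, then $j=O(LMw)=o(L^2)$, so we may take $n_0,n_1=O(L)$. Now (12) gives (a).

Since $\gcd(p,q)=1$, each pair $(P_j,P_{j+1})$ is, up to a power of $\mathcal T$, the image of $(P_0,P_1)$ under fewer than $q$ iterates of $f$. The derivative over these iterates is $I+o(1)$, which gives (b). $\square$

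### 4.3 Location of the ties

Fix one of the two kicks. By proposition 4.2(b), the quantities $\varphi\mp\rho(h)$, evaluated at the position of $P_j$ at that kick, increase with $j$ in steps of $s(1+o(1))$. The indices at which the kick is active thus form an arc of $\mathbb Z/q\mathbb Z$, of length of order $1/s$. We need its two ends to within $o(1)$.

By lemma 4.1(a), the positions of $(0,h_*)$ at this kick during $q_0$ iterates are $O(1/M)$-dense around the circle. For each choice of sign, pick an iterate at which $\varphi\mp\rho(h)=O(1/M)$ modulo $2\pi/\mu$. Regard this quantity as a function $E$ of the initial point. On the box, lemma 4.1(a) gives

$$E(\varphi,h)=\varphi\mp\sqrt{2h}+c_E+O(w/M),$$

where $c_E$ depends only on $a$, on the kick and on the sign. Put

$$J^\pm=\pm W(m)-\frac{c_E}{c_*}\,q,\qquad W(m)=\frac{q}{c_*}\sqrt{2h_m}. \tag{13}$$

Then $J^\pm s=O(w)$. By proposition 4.2(a), for $j$ within a bounded distance of $J^\pm$,

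$$E(P_j)=s\,(j-J^\pm+o(1)). \tag{14}$$

So, up to integer shifts of the index and errors $o(1)$, the ends of the arc are $J^-$ and $J^+$.

The two kicks give a point $J(m)=(J_1^-,J_1^+,J_2^-,J_2^+)$ of the torus $\mathbb R^4/\mathbb Z^4$. On this torus define

$$S=\{J_1^-\}-\{J_1^+\}+\{J_2^-\}-\{J_2^+\},$$

and let $\mathcal O$ be the open set where no coordinate is zero and $S>0$.

On every circle in the direction $(-1,1,-1,1)$, the function $S$ has mean zero and has slope $-4$ between its jumps. Hence every such circle meets $\mathcal O$. By compactness there is a continuous function $0\le\Psi\le1$, with compact support in $\mathcal O$, whose mean over every such circle is at least some absolute positive constant. We call $m$ *good* if it is primitive and $J(m)$ lies in the support of $\Psi$.

### 4.4 Ellipticity

The next proof compares two neighbouring orbits and uses only the steps at which they straddle the line $\operatorname{Re}\zeta=1$. Interactions between such crossings also underlie Bullett's study [4] of the piecewise linear standard map.

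**Proposition 4.3.** *Let $m$ be good. At every kick of the periodic orbit, with $|\varphi|\le\pi/\mu$,*

$$|1-\operatorname{Re}\zeta|\ge c\,\mu^2s\,(1+|\varphi|) \tag{15}$$

*for a constant $c>0$. The derivative $\mathcal A$ over one period satisfies $2-\operatorname{tr}\mathcal A\asymp\mu\lambda$. In particular, the orbit is elliptic.*

*Proof.* We have

$$1-\operatorname{Re}\zeta=(1+\mu^2h)(\cos\mu\rho-\cos\mu\varphi),$$

whose modulus is comparable to $\mu^2\,\big||\varphi|-\rho\big|\,(|\varphi|+\rho)$. So (15) follows from (14), monotonicity in $j$, and goodness.

Let $Z$ be the real-linear map $\xi\mapsto\mathrm i\operatorname{Re}\xi$ of the plane, so that $Z^2=0$. The derivative of a kick is $I+\kappa\nu Z$, where the weight $\nu$ is 1 if the kick is active and 0 otherwise. For any two points,

$$K(\zeta')-K(\zeta)=(I+\kappa\tilde\nu Z)(\zeta'-\zeta),$$

where $\tilde\nu$ is the fraction of the segment $[\zeta,\zeta']$ that lies in $\operatorname{Re}\zeta>1$.

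Apply this identity to the orbits of $P_0$ and $P_1$. The product over one period, formed with the weights $\tilde\nu$, fixes the non-zero difference of these two points in the plane. It has determinant 1, and hence trace 2.

The weights $\tilde\nu$ agree with the true weights $\nu$ along the orbit of $P_0$, except at the four kicks where the pair straddles an end of an arc. By (14), $\nu-\tilde\nu$ equals $1-\{J^+\}+o(1)$ at an upper end and $\{J^-\}-1+o(1)$ at a lower end. The four differences add up to $S+o(1)$.

Now change these four weights one at a time. At each of the four points $\varphi^2=2h_m+o(1)$, and in the frame $(\partial_\varphi,\partial_h)$

$$Z=\mu\begin{pmatrix}1\\ \varphi\end{pmatrix}\begin{pmatrix}-\varphi&1\end{pmatrix}+O(\mu^3).$$

Changing a weight alters one factor by $O(\mu)=o(\lambda)$. Therefore every intermediate product $\mathcal A'$, started at one of these kicks, has the form (10) with error $o(\lambda)$. The trace is affine in the weight at that kick, with slope

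$$\kappa\operatorname{tr}(\mathcal A'Z)=\kappa\operatorname{tr}((\mathcal A'-I)Z)=-2\kappa h_m\mu\lambda\,(1+o(1)).$$

Summing the four changes gives

$$2-\operatorname{tr}\mathcal A=2\kappa h_m\mu\lambda\,(S+o(1)).$$

Finally, $S$ is bounded below by a positive constant on the support of $\Psi$. $\square$

### 4.5 Counting the orbits

**Proposition 4.4.** *For large $M$ there are at least $c\,M^{2-7\sigma}/\log M$ good vectors, for some $c>0$. Distinct good vectors have distinct periods $q$.*

*Proof.* Parametrise a progression by $m=m^0+na$, $1\le n\le\ell$. The equation $\hat\Omega_0(h_m)=m_1c_*/q$ reads

$$(2h_m)^{3/2}=\beta_0+\beta_1y,\qquad y=m_1q_0/q ,$$

where $\beta_0$ and $\beta_1\asymp1$ depend only on $a$. Thus $W=(q/c_*)\Phi(y)$, with $\Phi(y)=(\beta_0+\beta_1y)^{1/3}$ and $|\Phi''|\asymp1$.

Treat $n$ as real. Both $q$ and $qy$ are affine in $n$, and $dy/dn=-rq_0^2/q^2$. Therefore

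$$\left|\frac{d^2W}{dn^2}\right|=\frac q{c_*}\,|\Phi''(y)|\left(\frac{dy}{dn}\right)^2\asymp\frac{Mr^2}{L^3}\asymp\frac1{\eta\ell^2}.$$

By (13), $J(m)$ is an affine function of $n$ plus $W\cdot(-1,1,-1,1)$. Take a character of the torus that is non-trivial in the direction $(-1,1,-1,1)$. By van der Corput's inequality, its sum over the progression is

$$O(\eta^{-1/2}+\eta^{1/2}\ell)=o(\ell),$$

whatever the affine part may be.

The difference between $\Psi$ and its mean along the circles is a uniform limit of linear combinations of such characters. So the average of $\Psi(J(m))$ over the progression is bounded below by a positive constant. Also $\gcd(m_0,m_1)$ divides the prime $r$, and $a$ is primitive, so at most $\ell/r+1=o(\ell)$ members are not primitive. A positive proportion of each progression is therefore good.

There are of order $\ell^2$ vectors $a$, and of order $\eta\ell/\log M$ primes $r$. The slopes of distinct vectors $a$ differ by at least $1/(4L)>2w$, so by (9) all the progressions are disjoint. This gives at least a constant times $\eta\ell^4/\log M\asymp M^{2-7\sigma}/\log M$ good vectors.

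Finally, $q$ determines $m_1$ modulo $q_0$. As $0<m_1<q_0$, it determines $m$. $\square$

## 5 Stable paths on the network of the RSP game

We now leave the zero-sum line. Recall that $\delta=|\epsilon_x-\epsilon|+|\epsilon_y+\epsilon|$.

**Proposition 5.1.** *Let $M$ be large and $m$ be good. If $\epsilon_x+\epsilon_y<0$ and $\delta\le M^{-12}$, then the closed path encoded by the orbit of proposition 4.2 is stable.*

*Proof.* Keep the signs of the $z_k$ fixed, and use the zero-sum coordinates $(d,\zeta)$ as linear coordinates for all payoffs. The linear maps in (3) differ by $O(\delta)$ from their zero-sum values.

At each point $\zeta_k$ of the periodic orbit use the basis

$$(1,\zeta_k),\qquad(0,\partial_\varphi\zeta),\qquad(0,\partial_h\zeta).$$

The change of basis has norm $O(1)$, and its inverse has norm $O(\mu^{-2})$. In these bases, the zero-sum product over any part of a period is $\operatorname{diag}(1,I+o(1))$. The perturbation therefore changes each such product by $O(\beta)$, where

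$$\beta=LM^{-5},\qquad\text{since}\quad q\,\delta\,\mu^{-2}=O(LM^{-5}).$$

In particular, $\mathcal M=\operatorname{diag}(1,\mathcal A)+O(\beta)$. We note that $\beta/\mu=o(s)$ and $\beta=o(\mu\lambda)$.

*The eigenvector.* We have $\|\mathcal A-I\|=O(\lambda)$ and $\det(\mathcal A-I)=2-\operatorname{tr}\mathcal A\asymp\mu\lambda$. Hence $\|(\mathcal A-I)^{-1}\|=O(1/\mu)$. For $|\xi|\le1$, the condition that $(1,\xi)$ be an eigenvector of $\mathcal M$ has the form $(\mathcal A-I)\xi=O(\beta)$, with right-hand side continuous in $\xi$. Brouwer's theorem gives a solution $\xi=O(\beta/\mu)=o(s)$. Its eigenvalue is $\Lambda=1+O(\beta)$.

*Admissibility.* Throughout one period, the images of this eigenvector have coordinates $(1+O(\beta),o(s),o(s))$. Recall that $z_k=d-\operatorname{Re}\zeta_k$, and observe that

$$|\operatorname{Re}\partial_\varphi\zeta|+|\operatorname{Re}\partial_h\zeta|=O(\mu^2(1+|\varphi|)).$$

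By (15), every $z_k$ keeps its sign. We therefore have a solution of (3) with $V_{k+2q}=\Lambda V_k$.

On the zero-sum orbit $\tau_k=o(1)$. Moreover,

$$z_k=1-\cos\psi+o(1),\qquad z_{k+2}=1-\cos(\psi+2\pi\alpha)+o(1),$$

where $\psi=\arg\zeta_k$. These two numbers cannot both be small, so (5) bounds $t_k$ below by a positive constant. Both facts persist under the perturbation, and the solution is admissible.

*The eigenvalues.* Since $t_k>3\tau_k$ and $\epsilon_x+\epsilon_y<0$, identity (4) shows that the positive quantity $D_k$ increases. Thus $\Lambda>1$.

As $\det\mathcal M=1$, the other two eigenvalues have product $1/\Lambda$ and sum $\operatorname{tr}\mathcal A+O(\beta)$. Their discriminant is $(\operatorname{tr}\mathcal A)^2-4+O(\beta)$, which is negative because $\beta=o(\mu\lambda)$. They are therefore complex conjugate, with modulus $\Lambda^{-1/2}<1$. Proposition 3.2 now applies. $\square$

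**Theorem 5.2.** *Let $\epsilon\in(-1,1)$, and suppose that the number $\alpha$ in (7) is irrational. Let $\vartheta<2/3$. For every sufficiently large denominator $Q$ of a convergent of $\alpha$,*

$$N(\epsilon_x,\epsilon_y)\ge Q^{\vartheta}\qquad\text{whenever}\quad \epsilon_x+\epsilon_y<0\ \text{ and }\ \delta\le(3Q)^{-4}.$$

*The bound is realised by stable paths whose lifts run through all eighteen connections of $\Sigma$.*

*Proof.* Equation (7) fixes $\alpha$ up to sign and integers, which does not affect the large denominators of its convergents. Choose $\sigma$ with $2-7\sigma>3\vartheta$. Since $Q<M^3<3Q$, propositions 4.4 and 5.1 provide at least $Q^\vartheta$ stable closed paths, with distinct values of $q$.

For each player, a tie occurs in round $n$ exactly when $np$ lies in a certain proper, non-empty arc of $\mathbb Z/q\mathbb Z$. No non-trivial translation preserves such an arc, and $\gcd(p,q)=1$. The sequence of ties thus has least period $q$. So the paths are distinct, and none is a repetition of a shorter one.

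The connections used in round $n$ depend only on whether ties occur and on $n$ modulo 3. If $3\nmid q$, the rounds $n$, $n+q$ and $n+2q$ cover all residues modulo 3. If $3\mid q$, three consecutive points of the arc correspond to all three residues, and so do three consecutive points of its complement. In both cases every connection is used. $\square$

**Corollary 5.3.** *Let $(\epsilon_x,\epsilon_y)\to(\epsilon,-\epsilon)$ with $\epsilon_x+\epsilon_y<0$.*

*(a) If $\alpha$ is irrational, which excludes only countably many $\epsilon\in(-1,1)$, then $N(\epsilon_x,\epsilon_y)\to\infty$.*

*(b) For almost every $\epsilon\in(-1,1)$, we have $N(\epsilon_x,\epsilon_y)\ge\delta^{-1/6+o(1)}$.*

*(c) For every rational $\epsilon\in(-1,1)$, including $\epsilon=0$, there is $g>0$ such that $N(\epsilon_x,\epsilon_y)\ge\delta^{-g}$ for all sufficiently small $\delta$.*

*Proof.* Part (a) is immediate from theorem 5.2.

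Suppose that (2) holds. Consecutive denominators then satisfy $Q_{n+1}=O(Q_n^\chi)$. Take the largest $n$ with $\delta\le(3Q_n)^{-4}$. Then $Q_n\ge c\,\delta^{-1/(4\chi)}$, and theorem 5.2 gives

$$N\ge\delta^{-1/(6\chi)+o(1)}.$$

Almost every $\alpha$ satisfies (2) for every $\chi>1$. By (7), $\alpha$ is locally a diffeomorphic function of $\epsilon\ne0$. This proves (b).

If $\epsilon$ is rational, then $2\cos2\pi\alpha$ is a rational number in $(-2,-7/4]$, and so is not an algebraic integer. Hence $e^{2\pi\mathrm i\alpha}$ is algebraic but not a root of unity. Then (2) holds for some $\chi$, which proves (c). $\square$

## 6 Concluding remarks

A penalty on ties makes $C_0$ essentially asymptotically stable, but it does not determine the pattern of play. An arbitrarily small penalty in the ordinary RSP game gives arbitrarily many other stable patterns. Each attracts an open set of trajectories whose limit set is the whole network. The ties along these patterns are rare, occurring in a proportion of order $\mu$ of the rounds, and they recur for ever.

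The same paths attract open cones for the piecewise linear flow, so the lower bounds also hold for continuous-time fictitious play. On the zero-sum line, when $\alpha$ is irrational, section 4 gives infinitely many elliptic periodic orbits that accumulate on the boundary of the central island.

We do not claim that the exponent $1/6$ is optimal. Our argument also leaves open the case of rational $\alpha$, and whether a single RSP game with $\epsilon_x+\epsilon_y\neq0$ can have infinitely many stable paths.
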